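# Minimizing an upper bound for the cross-validation error controls the false discovery rate of the lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the training and $K$-fold cross-validation ($K$-CV) errors of the lasso reveal how many of its selected variables are false. For independent Gaussian covariates, the slope of the CV error against the training error along the sparse part of the lasso path is asymptotically one minus the false discovery proportion. For a class of correlated designs, the number of false variables is asymptotically minus the derivative of the gap between the two errors with respect to the squared penalty. We deduce that minimizing the upper bound (training error) + (gap)$/q$ controls the false discovery rate asymptotically at level $q$, with a simple adjustment for correlated designs. For uncorrelated subgaussian covariates, control needs no linear model, sparsity, signal strength or null distribution. For detectable signals the level $q$ is attained. If their number is bounded, the refitted lasso retains all of them and its size is asymptotically nonrandom.

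## 1. Introduction

The lasso is usually tuned by cross-validation, which measures prediction and appears to say little about false discoveries. Xu, Hong and Fisher (2020) proposed to minimize an upper bound for the CV error instead of the error itself. In their simulations this gave sparser and more stable models without losing relevant variables. They did not prove these properties or say how the height of the bound determines the selected model. In this paper we answer both questions for a natural family of upper bounds. The factor by which the bound inflates the gap between the CV and training errors turns out to be the reciprocal of a false discovery rate (FDR).

### 1.1. $K$-fold cross-validation and its upper bound

Let $\mathrm{TE}(\lambda)$ and $\mathrm{CV}(\lambda)$ be the average training and validation errors of the $K$ lasso fits with penalty $\lambda$, and let $G=\mathrm{CV}-\mathrm{TE}$. Xu, Hong and Fisher add to $\mathrm{TE}$ a Rademacher complexity and a deviation term, whose role is to dominate $G$. We do not analyze their numerical estimate of these terms. We use a multiple of the observed gap:
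$$
U_q(\lambda)=\mathrm{TE}(\lambda)+G(\lambda)/q,\qquad 0<q\le 1. \tag{1.1}
$$
The gap is never negative, so $U_q\ge \mathrm{CV}=U_1$.

Informally, the mechanism is as follows. Take uncorrelated covariates and lower $\lambda^2$ by a small amount. Each selected variable lowers the training error by that amount, but only a relevant variable does the same for the validation error. So $\mathrm{CV}'/\mathrm{TE}'$ should be the proportion of relevant variables among those selected. At a stationary point of $U_q$, this ratio equals $1-q$.

### 1.2. Relevant literature

Most theory for the cross-validated lasso concerns prediction or estimation (Homrighausen and McDonald, 2014; Miolane and Montanari, 2021; Chetverikov, Liao and Chernozhukov, 2021). The last paper also bounds the model size by the true sparsity times logarithmic factors, which does not bound the FDR. In fixed dimension, tuning for prediction is not selection consistent (Leng, Lin and Wahba, 2006; see arXiv:2507.12457 for $K$-CV). Lim and Yu (2016) and Lei (2020) modify CV to obtain smaller models. The closest earlier criterion to (1.1) is the over-penalized $V$-fold penalty of Arlot (2008), which was studied for prediction.

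Existing FDR procedures use a separate calibration device. One family compares scores with a Gaussian tail (Abramovich et al., 2006; Su and Candès, 2016; Breheny, 2019). Such calibration can fail for non-Gaussian data once $\log p$ is of order $n^{1/3}$ (Liu and Shao, 2014). Knockoffs give exact finite-sample control from a Gaussian linear model or a known covariate law (Barber and Candès, 2015; Candès et al., 2018). Luo, Fithian and Lei (2024) use similar model information to estimate an FDR curve that accompanies the CV curve. Splitting methods test the selected variables individually on held-out data (Wasserman and Roeder, 2009; Dai et al., 2023).

Two earlier ideas are close to our argument. The expected gap is proportional to the degrees of freedom of the lasso (Zou, Hastie and Tibshirani, 2007), and in orthogonal designs its derivative is proportional to the search degrees of freedom of Tibshirani (2015). Our lower bound on the penalty of a sparse fit is in the spirit of the noise barrier of Bellec (2018). To our knowledge, no earlier result identifies the number of false discoveries from the training and CV errors, or gives the FDR of an over-penalized CV rule.

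### 1.3. Contribution

We prove three kinds of results.

1. For correlated Gaussian covariates, $-G'(\lambda)/(2\lambda)$ counts the false variables, uniformly along the sparse part of the path. The noise may be dependent and heavy-tailed.
2. The inequality needed for FDR control holds in finite samples, with an explicit remainder, for uncorrelated subgaussian covariates and any response with four moments. A weighted version holds for general covariance matrices.
3. The upper-bound minimizer controls the FDR asymptotically. For detectable signals we determine its number of false variables and its prediction error after refitting.

Section 2 gives definitions and assumptions. Sections 3 and 4 treat the slopes of the two errors, and Section 5 applies them to tuning. Appendix A contains the proofs.

## 2. Definitions and assumptions

The data are $(Y,X)\in\mathbb R^n\times\mathbb R^{n\times p}$, and $\Sigma=\mathbb E\,xx^\top$ for a row $x$ of $X$. We write $\Sigma_A$ for a principal submatrix, $\|\cdot\|$ for the Euclidean or operator norm, and $\|b\|_\Sigma^2=b^\top\Sigma b$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

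**Definition 2.1 (Fits, errors and discoveries).**

1. The folds $I_1,\dots,I_K$ have size $n_s=n/K$ and are chosen independently of the data. Put $n_t=n-n_s$. In round $k$, the fit $\hat\beta_k(\lambda)$ minimizes
$$n_t^{-1}\|Y_t^k-X_t^kb\|^2+2\lambda\|b\|_1$$
on the data outside $I_k$. We use a continuous solution path with finitely many linear pieces, which always exists (Tibshirani, 2013).
2. The mean squared errors of this fit on the training set and on $I_k$ are $\mathcal R_t^k(\lambda)$ and $\mathcal R_s^k(\lambda)$. Their averages over $k$ are $\mathrm{TE}$ and $\mathrm{CV}$. Primes denote right derivatives in $\lambda$.
3. $A_k(\lambda)$ and $z_k(\lambda)$ are the support and signs of the fit immediately to the right of $\lambda$. We put $a_k=|A_k|$ and let $V_k$ be the number of false variables in $A_k$. A bar denotes an average over rounds. The false discovery proportion is $\mathrm{FDP}=\bar V/\bar a$, with $0/0=0$.
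4. For a cap $m$ on the model size, $\lambda_{\min}=\inf\{\lambda>0: a_k(t)\le m\text{ for all }k\text{ and all }t\ge\lambda\}$.

Reporting $A_k$ with probability proportional to $a_k$ gives a single model with FDR equal to $\mathbb E\,\mathrm{FDP}$. We also study the *refit* $\tilde\beta$ associated with a choice $\hat\lambda$. It is the full-sample lasso at the smallest penalty $\tilde\lambda$ that selects at most $\bar a(\hat\lambda)$ variables. Its selected set is $\tilde A$, and its number of false variables is $\tilde V$.

### 2.1. Complexity measures for a selected model

**Definition 2.2 (Effective size).** The effective size of a set $A$ with signs $z$ is $W(A,z)=z_A^\top\Sigma_A^{-1}z_A$.

It equals $|A|$ when $\Sigma_A=I$. The training error responds to effective size, whereas the FDP counts variables. For correlated designs we therefore also use the adjusted criterion
$$
U_q^\circ(\lambda)=-\int_\lambda^\infty 2t\,\bar a(t)\,dt+G(\lambda)/q. \tag{2.1}
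$$
Both criteria are computed from the $K$ paths, without knowledge of $\Sigma$ or the noise level. The next fact is familiar for empirical risk minimizers (compare Kearns and Ron, 1999).

**Lemma 2.1.** For every sample and every $\lambda$, $G(\lambda)\ge0$.

### 2.2. Main assumptions

Limits are taken as $n\to\infty$. The constants $K\ge2$, $B\ge1$ and $\eta\in(0,1)$ are fixed.

- **A1.** The rows of $X$ are i.i.d. $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal, eigenvalues at least $1/B$, and $\|\Sigma\|_\infty\le B$.
- **A2.** $Y=X\beta+\varepsilon$, where $\varepsilon$ is independent of $X$. The norms $\|\varepsilon_{I_k}\|$ are positive and their ratios are $O_P(1)$.
- **A3.** $\beta$ is supported in a set $S$ of size $s\ge1$, and $\max_{j\notin S}\|\Sigma_S^{-1}\Sigma_{Sj}\|_1\le1-\eta$. A selected variable is *false* if it lies outside $S$.
- **A4.** $s=o(m)$, $m=o(p)$ and $m\log(p/m)=o(n)$.

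A1 covers well-conditioned banded, autoregressive and bounded-block designs. A2 covers i.i.d. Cauchy noise. With contiguous folds, it also covers stationary ergodic noise of finite variance, including $\beta$-mixing noise. A3 is the irrepresentable condition (Zhao and Yu, 2006; Wainwright, 2009), which keeps false variables off the noiseless path. For $\Sigma_{jl}=\rho^{|j-l|}$ it holds for every $S$. For block-diagonal $\Sigma$ it holds when $S$ is the union of the blocks that contain a signal. A cap satisfying A4 exists whenever $s=o(p)$ and $s\log(p/s)=o(n)$.

## 3. Slopes of CV errors with Gaussian covariates

**Theorem 3.1 (The gap counts the false variables).** Assume A1–A4 and put $W_k=W(A_k\cap S,z_k)$. Uniformly in $\lambda\ge\lambda_{\min}$,
$$
\frac{\mathrm{TE}'(\lambda)}{2\lambda}=\bar W+\bar V+o_P(s+\bar V),\qquad
\frac{\mathrm{CV}'(\lambda)}{2\lambda}=\bar W+o_P(s+\bar V). \tag{3.1}
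$$
In particular,
$$
-\frac{G'(\lambda)}{2\lambda}=\bar V+o_P(s+\bar V). \tag{3.2}
$$
If $\Sigma_S=I$, then for each $c>0$, uniformly over those $\lambda$ with $\bar a\ge cs$,
$$
\frac{\mathrm{CV}'(\lambda)}{\mathrm{TE}'(\lambda)}=1-\mathrm{FDP}(\lambda)+o_P(1). \tag{3.3}
$$

The relevant variables contribute the same amount $\bar W$ to both slopes, so their correlations cancel in (3.2). The false variables contribute, on average, one unit each to the training slope and nothing to the validation slope.

The theorem places no condition on the sizes of the coefficients. Since it is uniform in $\lambda$, it also applies to a penalty chosen after inspecting the curves.

## 4. Slopes of CV errors with general data

FDR control needs only an upper bound on the validation slope, and this does not depend on Gaussian tails. We replace A1–A4 with the following assumptions.

- **A1′.** The pairs $(y_i,x_i)$ are i.i.d., $\Sigma$ is invertible, and $\|x^\top b\|_{\Psi_2}\le B\|b\|_\Sigma$ for all $b$. Here $\|Z\|_{\Psi_2}=\inf\{u>0:\mathbb E e^{Z^2/u^2}\le2\}$.
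- **A2′.** $\mathbb Ey^4<\infty$. We define $\beta=\Sigma^{-1}\mathbb E\,xy$ and $\varepsilon=y-x^\top\beta$. A selected variable is *false* if $z_j\beta_j\le0$.

Thus $\beta$ may be dense, and $\varepsilon$ may depend on $x$ in any way. Sign errors now count as false discoveries.

Fix one round and drop the index $k$. Let $\mathcal L\subset(0,\infty)$ be a nonrandom set of candidate penalties, possibly an interval. Let $M(\lambda)$ be the number of distinct nonempty signed supports at candidates that are at least $\lambda$. Put
$$
d_t=\sqrt{\frac{a\log(ep/a)}{n_t}},\qquad d_s=\sqrt{\frac{\log(eM)}{n_s}},\qquad \sigma_\lambda=\|\varepsilon\|_{L_4}+\|\hat\beta(\lambda)-\beta\|_\Sigma .
$$

### 4.1. Uncorrelated covariates

**Theorem 4.1 (Upper bound for the validation slope).** Assume A1′, A2′ and $\Sigma=I$. For $\varpi\in(0,1)$ there is $C=C(B,\varpi)$ such that the following holds with probability at least $1-\varpi$. For all $\lambda\in\mathcal L$ with $1\le a\le p/3$ and $d_t+d_s\le1/C$,
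$$
\Big|\frac{\mathcal R_t'}{2\lambda}-a\Big|\le a\Delta,\qquad \frac{\mathcal R_s'}{2\lambda}\le a-V+a\Delta, \tag{4.1}
$$
where
$$
\Delta=C\Big[d_t+\frac{\sigma_\lambda}{\lambda}\Big(\frac1{\sqrt{n_t}}+\frac{d_t^2+d_s}{\sqrt a}\Big)\Big].
$$

The first term of $\Delta$ is small when the *fitted* model is sparse. The second is small when the penalty is large compared with the standard error of one coefficient. The number $M$ is observed. It is at most $|\mathcal L|$, and at most $a$ if no variable has left the path.

### 4.2. Correlated covariates

Under strong correlation the same bound holds for effective sizes.

**Theorem 4.2.** Assume A1′ and A2′. Let $S$ be the support of $\beta$, put $W_*=W(S,\operatorname{sign}\beta)$, and suppose that $|\Sigma_{jS}\Sigma_S^{-1}\operatorname{sign}\beta_S|\le1$ for $j\notin S$. There is $C=C(B,\varpi)$ such that the following holds with probability at least $1-\varpi$. For all $\lambda\in\mathcal L$ such that $a\ge1$, $d_t+d_s\le1/C$ and $A$ contains $S$ with the correct signs,
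$$
\Big|\frac{\mathcal R_t'}{2\lambda}-W\Big|\le W\Delta_\Sigma,\qquad \frac{\mathcal R_s'}{2\lambda}\le W_*+W\Delta_\Sigma,
$$
where $W=W(A,z)$ and
$$
\Delta_\Sigma=C\Big[d_t+\frac{\sigma_\lambda}{\lambda\sqrt W}\Big(\frac1{\sqrt{n_t}}+d_t^2+d_s\Big)\Big].
$$

The constant does not depend on the eigenvalues of $\Sigma$.

## 5. Application to tuning the lasso

Fix $q\in(0,1)$. A local or global minimizer of a criterion on a half-line $[\lambda_1,\infty)$ has a nonnegative right derivative. That is the only property needed for control.

### 5.1. Control of the false discovery rate

**Theorem 5.1.**

1. Assume A1–A4. If $\hat\lambda\ge\lambda_{\min}$ and $(U_q^\circ)'(\hat\lambda)\ge0$, then
$$\bar V(\hat\lambda)\le q\,\bar a(\hat\lambda)+o_P(s).$$
If $\Sigma_S=I$, the same holds for $U_q$, and the refit satisfies $\tilde V\le q|\tilde A|+o_P(s)$.

2. Assume A1′, A2′, $\Sigma=I$ and $\|y\|_{L_4}\le B$. Let $m\le p/3$ and $\mathcal L\subset[\lambda_0,\infty)$, where $\lambda_0\le1$,
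$$m\log p=o(n)\qquad\text{and}\qquad 1+m(\log p)^2/n=o(n\lambda_0^2).$$
Suppose that either $m^2\log p=o(n)$ or $\log|\mathcal L|=o(n\lambda_0^2)$. If $\hat\lambda\in\mathcal L$, $\hat\lambda\ge\lambda_{\min}$ and $U_q'(\hat\lambda)\ge0$, then
$$\mathrm{FDP}(\hat\lambda)\le q+o_P(1)\qquad\text{and}\qquad\limsup_n\mathbb E\,\mathrm{FDP}(\hat\lambda)\le q .$$

Part 1 bounds the FDP whenever the selected model has size of order $s$. Part 2 has no such restriction, and it includes dense signals and the global null. Its lower limit $\lambda_0$ does not calibrate the procedure. When $p\to\infty$, $\lambda_0$ can be taken of smaller order than $\sqrt{\log p/n}$.

### 5.2. Accuracy, sparsity and stability

**Theorem 5.2.** Assume A1–A4 with $S$ equal to the support of $\beta$. Suppose that $\|\varepsilon_{I_k}\|^2/n_s\to\sigma^2>0$ in probability for each $k$, and that
$$
\min_{j\in S}|\beta_j|\ge(1+\eta)\|\Sigma_S^{-1}\|_\infty\lambda_*,\qquad \lambda_*=\sigma\sqrt{2\log(p/s)/n_t}. \tag{5.1}
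$$
Let $W_*=W(S,\operatorname{sign}\beta)$. Either let $\hat\lambda$ minimize $U_q^\circ$ on $[\lambda_{\min},\infty)$ and put $\theta=qs/(1-q)$, or let it minimize $U_q$ there and put $\theta=qW_*/(1-q)$.

1. *Accuracy.* The $K$ fits at $\hat\lambda$ and the refit each select all but $o_P(s)$ variables of $S$ with the correct signs.
2. *Sparsity.* We have
$$\theta-1/K-o_P(s)\le\bar V(\hat\lambda)\le\theta+o_P(s),\qquad |\tilde V-\bar V(\hat\lambda)|\le1+o_P(s).$$
3. *Stability.* Suppose that $s$ is bounded and $\theta$ stays away from the integers. With probability tending to one, the refit consists of $S$ and exactly $\lfloor\theta\rfloor$ false variables.
4. *Prediction.* $\|\tilde\beta-\beta\|_\Sigma^2=(2+o_P(1))\,\sigma^2W_*\log(p/s)/n$.

By contrast, at a minimizer of $\mathrm{CV}$ on $[\lambda_{\min},\infty)$, the $K$ fits have $\bar V/s\to\infty$ and $\mathrm{FDP}\to1$ in probability.

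If $s\to\infty$, part 2 shows that the FDP of the $K$ fits and that of the refit both converge to $q$ under $U_q^\circ$. The same is true under $U_q$ when $\Sigma_S=I$. So the level in Theorem 5.1 cannot be lowered.

If $s$ is fixed, part 3 shows that the model size has a degenerate limit. In particular, $U_q^\circ$ recovers the support exactly for any *constant* inflation factor $1/q>s+1$.

For $\Sigma=I$ and Gaussian noise, the error in part 4 equals the asymptotic minimax value over $s$-sparse vectors, including its constant (Su and Candès, 2016).

### 5.3. The equicorrelated design

The simulations of Xu, Hong and Fisher use $K=2$, five positive coefficients and common correlation $1/2$. This design is outside A1 as $p$ grows, but Theorem 4.2 applies, since $\Sigma_{jS}\Sigma_S^{-1}\operatorname{sign}\beta_S=5/6$.

Here $W(A,z)=2a-2(\sum_jz_j)^2/(a+1)$. Hence $W_*=5/3$, while any larger model has $W\ge12/7$. Suppose that the bounds of Theorem 4.2 hold in both rounds at a point where $U_q'\ge0$. Then
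$$1-\frac{2W_*}{W(A_1,z_1)+W(A_2,z_2)}\le q+2\max_k\Delta_\Sigma .$$
One false variable in either round makes the left side at least $1/71$. So both fits select exactly $S$ whenever the right side is below $1/71$.

## 6. Conclusion

The training and CV errors of the lasso contain an estimate of its number of false discoveries. Inflating their gap by $1/q$ turns cross-validation into an FDR procedure of asymptotic level $q$. For the bounds (1.1), this proves the accuracy, sparsity and stability that Xu, Hong and Fisher observed for their own bound.

The results have limitations. The remainder contains the ratio of a standard error to the penalty, which is typically of order $(\log(p/s))^{-1/2}$, so convergence may be slow. We have not studied finite-sample accuracy by simulation. The asymptotic theory keeps $K$ fixed and concerns sparse fits. It does not cover leave-one-out CV, or linear sparsity, where false variables enter the path early (Su, Bogdan and Candès, 2017).

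## Appendix A. Mathematical proofs

We use Bernstein's inequality, Gaussian concentration, the Sudakov–Fernique inequality and nets of spheres as in Vershynin (2018). The letter $C$ denotes constants that may change from line to line.

**Proof of Lemma 2.1.** Let $F_k$ be the penalized objective of round $k$. Then $F=K^{-1}\sum_kF_k$ is the full-sample objective, and $F(\hat\beta_k)=F_k(\hat\beta_k)+(\mathcal R_s^k-\mathcal R_t^k)/K$. Averaging over $k$ gives $G/K\ge\min F-K^{-1}\sum_k\min F_k\ge0$. ∎

### A.1. Preliminaries

Fix a round. Put
$$\hat\Sigma=X_t^\top X_t/n_t,\qquad \xi=X_t^\top\varepsilon_t/n_t,\qquad h=\beta-\hat\beta,\qquad c=\hat\Sigma h+\xi .$$
Let $\hat\Sigma^v$, $\xi^v$ and $c^v=\hat\Sigma^vh+\xi^v$ be their validation counterparts. The optimality conditions, extended to knots by continuity, are
$$
\|c\|_\infty\le\lambda,\qquad c_A=\lambda z,\qquad z_j\hat\beta_j=|\hat\beta_j|\quad(j\in A). \tag{A.1}
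$$
If $\hat\Sigma_A$ is invertible, then $\hat\beta'=-w$, where $w=\hat\Sigma_A^{-1}z$ is padded with zeros. Therefore
$$
\mathcal R_t'=2w^\top c=2\lambda z^\top w,\qquad \mathcal R_s'=2w^\top c^v. \tag{A.2}
$$

The second bound below is an elementary form of the multiplier inequality of Mendelson (2016).

**Lemma A.1.** Let $\hat\Sigma$ and $\xi$ be computed from $\nu$ observations satisfying A1′ and A2′. Put $\sigma_4=\|\varepsilon\|_{L_4}$ and $\Omega=\{\sum_i\varepsilon_i^4\le\nu\sigma_4^4/\varpi\}$, so that $\Pr(\Omega)\ge1-\varpi$. There is $C=C(B,\varpi)$ such that, for $\|u_1\|_\Sigma=\|u_2\|_\Sigma=1$ and $t\ge1$,
$$
\Pr\big(|u_1^\top(\hat\Sigma-\Sigma)u_2|>C(\sqrt{t/\nu}+t/\nu)\big)\le2e^{-t},
$$
$$
\Pr\big(|u_1^\top\xi|>C\sigma_4\sqrt{t/\nu},\ \Omega\big)\le4e^{-t}.
$$
Both bounds hold uniformly over a fixed $r$-dimensional subspace if $t$ is replaced by $t+r$ in the thresholds. The first uses only the assumption on $x$.

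*Proof.* The first bound is Bernstein's inequality.

For the second, put $Z=x^\top u_1/B$ and $H^2=2\log(1+\nu/t)$. Split $Z=Z^-+Z^+$, where $Z^+=Z\mathbf 1\{|Z|>H\}$. Then
$$\mathbb Ee^{(Z^+)^2/2}\le1+2e^{-H^2/2}\le1+2t/\nu.$$
Hence $\nu\mathbb E(Z^+)^2\le4t$, and $\sum_i(Z_i^+)^2\le6t$ with probability at least $1-e^{-t}$. On this event and $\Omega$, Cauchy–Schwarz bounds the centered sum of the $\varepsilon_iZ_i^+$ by $C\sigma_4\sqrt{\nu t}$.

By Bernstein's inequality, $\sum_i(Z_i^-)^4\le C(\nu+H^4t)\le C\nu$ with probability at least $1-e^{-t}$. On this event and $\Omega$, the variables $D_i=\varepsilon_iZ_i^--\mathbb E\varepsilon Z^-$ satisfy $\sum_i(D_i^2+\mathbb ED_i^2)\le C\sigma_4^2\nu$. For independent centered variables, Theorem 2.1 of Bercu and Touati (2008) states that
$$\Pr\Big(\Big|\sum_iD_i\Big|\ge x,\ \sum_i(D_i^2+\mathbb ED_i^2)\le y\Big)\le2e^{-x^2/(2y)}.$$
Since $\mathbb E\varepsilon Z=0$, the second bound follows. For the uniform versions, use a $1/4$-net with at most $9^r$ points. ∎

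### A.2. Gaussian covariates

Assume A1–A4. The vectors $g=X_t^\top\varepsilon_t/\|\varepsilon_t\|$ and $g^v=X_s^\top\varepsilon_s/\|\varepsilon_s\|$ are independent $N(0,\Sigma)$. With $\tau=\|\varepsilon_t\|/n_t$, we have $\xi=\tau g$ and $\xi^v=O_P(\tau)g^v$. Put
$$L_b=2\log(p/b),\qquad \ell_b=\tau\sqrt{L_b}.$$
For $b\le2m$ we have $L_b\ge L_{2m}\to\infty$.

**Lemma A.2.** Fix an integer $R\ge1$ and $\delta>0$. Uniformly in $1\le b\le2m$:

(a) $\|\hat\Sigma_E-\Sigma_E\|+\|\hat\Sigma^v_E-\Sigma_E\|=o_P(1)$, uniformly in $|E|\le Rm$.

(b) $\sum_{j\le p}\big(g_j^2+(g_j^v)^2-(1+\delta)L_b\big)_+=o_P(b)$.

(c) For $T_b=\{j:g_j^2\ge(1-\frac1{4B})L_b\}$, we have $\sum_{j\ne l\in T_b}|\Sigma_{jl}|=o_P(b)$.

(d) $\max_{|E|=Rb}\|g_E\|\ge(1-o_P(1))\sqrt{RbL_b}$.

*Proof.* Part (a) follows from Lemma A.1, a union bound over $E$, and A4.

The variables $g_j^2+(g_j^v)^2$ are $\chi^2_2$, so the sum in (b) has mean $2b(b/p)^\delta$. For (c), note that $|\Sigma_{jl}|\le1-1/B$ when $j\neq l$. Applying the Gaussian tail bound to $g_j\pm g_l$ gives
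$$\Pr(j,l\in T_b)\le4(b/p)^{1+\kappa},\qquad 1+\kappa=\frac{2-1/(2B)}{2-1/B}>1.$$
So the sum in (c) has mean at most $4Bb(b/p)^\kappa$. After division by $b$, both means sum to $o(1)$ over dyadic $b\le4m$. Both random sums increase with $b$, so Markov's inequality proves (b) and (c).

For (d), take a small $\delta$. Since $\|\Sigma\|_\infty\le B$, a greedy choice gives at least $\delta p/B$ indices whose pairwise correlations are at most $\delta$. Split them into $Rb$ groups of nearly equal size. By Sudakov–Fernique, the maximum of $g$ over each group has mean at least $(1-\delta)\sqrt{L_b}$ for large $n$. The left side of (d) is at least the sum of these maxima divided by $\sqrt{Rb}$, so its mean is at least $(1-\delta)\sqrt{RbL_b}$.

That left side is a $\sqrt B$-Lipschitz function of a standard Gaussian vector. It therefore falls below $(1-2\delta)\sqrt{RbL_b}$ with probability at most $\exp(-\delta^2bL_b/(2B))$. These probabilities sum to $o(1)$, and $\delta$ is arbitrary. ∎

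For a given fit, let $N=A\setminus S$, $V=|N|$, $D=S\cup N$ and $b=s+V$. We write $u_1\approx u_2$ if $\|u_1-u_2\|=o_P(\lambda\sqrt b)$ uniformly over the penalties with $a\le m$.

**Lemma A.3.** Uniformly over the penalties with $a\le m$:

(i) $\lambda\ge(1-o_P(1))\ell_b$ and $\|h\|=O_P(\lambda\sqrt b)$.

(ii) $\hat\beta_N\approx0$, $\ h_S\approx\Sigma_S^{-1}c_S$, $\ \xi_S\approx0$, $\ \xi_N\approx\lambda z_N$ and $\xi^v_D\approx0$.

(iii) $(\lambda^2-\ell_b^2)V\le o_P(\lambda^2b)$.

(iv) $\sum_{j\in N}\sum_{l\in D\setminus\{j\}}|\Sigma_{jl}|=o_P(b)$.

Apart from the claim about $\xi^v$, the same holds for the full-sample lasso, with $\tau=\|\varepsilon\|/n$.

*Proof. Step 1: the penalty.* The vector $h$ is supported in $D$, and $\hat\Sigma_Dh_D=c_D-\xi_D$. With probability tending to one, Lemma A.2(b) gives $\|\xi_D\|\le2\ell_b\sqrt b$, and then Lemma A.2(a) gives $\|h\|\le C\sqrt b(\lambda+\ell_b)$. For the maximizing set $E$ in Lemma A.2(d),
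$$\lambda\sqrt{Rb}\ge\|c_E\|\ge\|\xi_E\|-2B\|h\|\ge(1-o_P(1))\ell_b\sqrt{Rb}-C\sqrt b(\lambda+\ell_b).$$
Here $C$ does not depend on $R$. Since $R$ is arbitrary, (i) follows.

*Step 2: the neighbors of $S$.* Put $\gamma=L_{2m}^{-1/2}$ and
$$J=\Big\{j\notin S:\sum_{l\in S}|\Sigma_{jl}|\ge\gamma\Big\}.$$
This set is nonrandom, and $|S\cup J|\le s+Bs/\gamma=o(sL_{2m})$. Markov's inequality and (i) give $\xi_{S\cup J}\approx0$ and $\xi_S^v\approx0$. The matrix $\Sigma_{N\setminus J,S}$ has absolute row sums at most $\gamma$ and absolute column sums at most $B$. Its operator norm is therefore at most $\sqrt{\gamma B}=o(1)$.

*Step 3: the false coefficients.* Let $\Pi=\Sigma_{NS}\Sigma_S^{-1}$ and $\Gamma=\Sigma_N-\Pi\Sigma_{SN}$. Then $\|\Pi\|\le B^2$, and the eigenvalues of $\Gamma$ lie in $[1/B,B]$. Eliminating $h_S$ from $c_D\approx\Sigma_Dh_D+\xi_D$ gives
$$\Gamma\hat\beta_N\approx\xi_N+\Pi c_S-\lambda z_N .$$
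By Step 2, $\Gamma\hat\beta_N\approx r$, where
$$r_j=\xi_j-\lambda z_j\quad(j\in N\setminus J),\qquad r_j=(\Pi c_S)_j-\lambda z_j\quad(j\in N\cap J).$$
On $N\cap J$, A3 gives $z_jr_j\le-\eta\lambda$. Hence
$$\hat\beta_N^\top r\le\|\hat\beta_N\|\,\|(|\xi_N|-\lambda)_+\|.$$
Since $(x-y)_+^2\le(x^2-y^2)_+$ for $x,y\ge0$, Lemma A.2(b) bounds the last factor by
$$o_P(\tau\sqrt b)+\sqrt b\,(\sqrt{1+\delta}\,\ell_b-\lambda)_+ .$$
As $\delta$ is arbitrary, (i) shows that the factor is $o_P(\lambda\sqrt b)$. Thus $\hat\beta_N^\top\Gamma\hat\beta_N\le\|\hat\beta_N\|\,o_P(\lambda\sqrt b)$, so $\hat\beta_N\approx0$ and $r\approx0$. It follows that $|N\cap J|=o_P(b)$, that $\xi_N\approx\lambda z_N$, and that $c_S\approx\Sigma_Sh_S$.

*Step 4: the validation scores.* Lemma A.2(b), with $\delta$ arbitrary, gives
$$\|\xi_N\|^2+\tau^2\|g_N^v\|^2\le\ell_b^2V+o_P(\lambda^2b).$$
By Step 3, $\|\xi_N\|^2=\lambda^2V+o_P(\lambda^2b)$. This proves (iii). Together with (i), it also gives $\tau g_N^v\approx0$, which completes (ii).

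*Step 5: correlations.* By (i) and $\xi_N\approx\lambda z_N$, we have $|N\setminus T_b|=o_P(b)$. So the pairs in (iv) with an index in $(N\setminus T_b)\cup(N\cap J)$ contribute $o_P(b)$. Of the other pairs, those with $l\in S$ contribute at most $\gamma V$, and the rest are covered by Lemma A.2(c).

For the full sample, repeat the argument with an independent $N(0,\Sigma)$ vector in place of $g^v$. ∎

**Lemma A.4.** Let $H_1,H_2$ be symmetric matrices of the same order, at most $b$, with eigenvalues at least $1/B$ and $\|H_i\|_\infty\le B$. Let $x_i,y_i$ have entries in $[-1,1]$. If
$$\sum_{j,l}|(H_1-H_2)_{jl}|+\|x_1-x_2\|_1+\|y_1-y_2\|_1=o(b),$$
then $x_1^\top H_1^{-1}y_1-x_2^\top H_2^{-1}y_2=o(b)$.

*Proof.* For fixed $r$, telescoping and the bound $\|H_i\|_\infty\le B$ give $x_1^\top H_1^ry_1-x_2^\top H_2^ry_2=o(b)$. Approximate $1/t$ on $[1/B,B]$ by a polynomial to within $\delta$. This changes each bilinear form by at most $\delta b$. ∎

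**Proof of Theorem 3.1.** Let $z^N$ equal $z$ on $N$ and zero on $A\cap S$. By Lemmas A.2(a) and A.3,
$$(c-c^v)_A=\big(\xi-\xi^v+(\hat\Sigma-\hat\Sigma^v)h\big)_A\approx\lambda z^N.$$
Since $\|w\|=O_P(\sqrt b)$, (A.2) gives
$$
\frac{\mathcal R_t'}{2\lambda}=z^\top\Sigma_A^{-1}z+o_P(b),\qquad \frac{\mathcal R_t'-\mathcal R_s'}{2\lambda}=z^\top\Sigma_A^{-1}z^N+o_P(b).
$$
By Lemmas A.3(iv) and A.4, we may replace $\Sigma_A$ with $\operatorname{diag}(\Sigma_{A\cap S},I_N)$. The two forms become $W(A\cap S,z)+V$ and $V$. Averaging over rounds proves (3.1) and (3.2). If $\Sigma_S=I$, then $\bar W=\bar a-\bar V$, and (3.3) follows. ∎

**Lemma A.5.** For large $n$, almost surely, $\sum_kV_k(\lambda-)\le\sum_kV_k(\lambda)+1$ at every $\lambda>0$ where all fits have at most $m$ variables. The same holds for each path separately, including the full-sample path.

*Proof.* Call $(k,j)$ a contact at $\lambda$ if $j\notin S$ and, in round $k$, $\hat\beta_j(\lambda)=0$ and $|c_j|=\lambda$. A false variable that is selected just below $\lambda$ but not just above it gives a contact. So it suffices to exclude two simultaneous contacts $(k,j)\ne(k',j')$.

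There are finitely many choices of these pairs and of the signed supports of the two fits at $\lambda$. Fix one. Each training residual is then an affine function of $\lambda$, determined by $Y$ and the support columns.

Since $m+s<n_s$, almost surely no $\varepsilon_{I_l}$ lies in the span of $m+s$ columns of $X$ restricted to $I_l$. So these affine functions never vanish on a training fold, even at $\lambda=0$.

Write $r_0+\lambda r_1$ for the residual in round $k$. The first contact requires $X_j^\top(r_0+\lambda r_1)=\pm n_t\lambda$. Almost surely $X_j^\top r_0\ne0$, so this determines at most two values of $\lambda$.

Let $I=I_k$ if $k'\ne k$, and let $I$ be any training fold of round $k$ if $k'=k$. The entries $(X_{ij'})_{i\in I}$ affect neither those values of $\lambda$ nor the affine residual of round $k'$. Given $\varepsilon$ and all other entries of $X$, they have a nondegenerate Gaussian law. The second contact imposes a nontrivial linear equation on them, so it has probability zero. ∎

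Two consequences hold with probability tending to one. First, $\lambda_{\min}>0$ by Lemma A.3(i). Just below $\lambda_{\min}$ some fit has more than $m$ variables, so
$$\bar V(\lambda_{\min})\ge(m-s)/K. \tag{A.3}$$
Second, for each path and each fixed $\delta>0$,
$$V=o_P(s)\quad\text{uniformly in }\lambda\ge(1+\delta)\ell_s. \tag{A.4}$$
Indeed, Lemma A.3(iii) gives (A.4) as long as $a\le m$, and Lemma A.5 prevents a jump above $m$ as $\lambda$ decreases through this range.

### A.3. General data

We first bound the validation noise. Condition on the training set, and list the nonempty signed supports on $\mathcal L$ in order of first appearance as $\lambda$ decreases. If $\hat\Sigma_A$ is invertible, the $l$-th signed support determines $w$ and a subspace of dimension at most two that contains $h$.

Apply Lemma A.1 on the validation set, with $t=C\log(el)$, to $w$ and a $\Sigma$-orthonormal basis of this subspace. Summing over $l$ shows that, with probability at least $1-\varpi/2$,
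$$
|w^\top(c^v-\Sigma h)|\le C\|w\|_\Sigma\,\sigma_\lambda d_s \tag{A.5}
$$
for all $\lambda\in\mathcal L$ with $\hat\Sigma_A$ invertible and $d_s\le1$.

**Proof of Theorem 4.1.** For each integer $a\le p/3$, let $S_a$ index the $2a$ largest $|\beta_j|$. Let $\beta^a$ be $\beta$ with those coordinates set to zero. Put
$$\rho_a=\sigma_4+\|\beta^a\|,\qquad \zeta^a=\xi+(\hat\Sigma-I)\beta^a.$$
By Lemma A.1 and union bounds, with probability at least $1-\varpi/2$,
$$
\|\hat\Sigma_E-I\|\le Cd_t,\qquad\|\zeta^a_E\|\le C\rho_ad_t,\qquad\|\zeta^a_{S_a}\|\le C\rho_a\sqrt{a/n_t} \tag{A.6}
$$
for all $a$ with $d_t\le1$ and all $|E|\le3a$. The last bound has no logarithm because $S_a$ is nonrandom.

Now fix $\lambda$, and let $a=|A|$ and $E=S_a\cup A$. Since $\|\beta^a\|\le\|\beta_{A^c}\|\le\|h\|$, we have $\rho_a\le\sigma_\lambda$. The vector $f=h-\beta^a$ is supported in $E$. Put
$$e=c-h=\zeta^a+(\hat\Sigma-I)f,\qquad r=\|e_{S_a}\|.$$
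By (A.1), $|h_j|\le\lambda+|e_j|$ for all $j$. At least $a$ members of $S_a$ are unselected, and for these $h_j=\beta_j$. One of them has $|e_j|\le r/\sqrt a$. Hence
$$\max_{j\notin S_a}|\beta_j|\le\lambda+r/\sqrt a. \tag{A.7}$$

It follows that $\|f\|+\|h_A\|\le C(\lambda\sqrt a+\|e_E\|)$. By (A.6), $\|e_E\|\le Cd_t(\sigma_\lambda+\|f\|)$. For small $d_t$ we can absorb the term in $\|f\|$, which gives
$$
\|f\|+\|h_A\|\le C(\lambda\sqrt a+\sigma_\lambda d_t),\qquad r\le C\big(\sigma_\lambda\sqrt{a/n_t}+d_t\lambda\sqrt a+\sigma_\lambda d_t^2\big). \tag{A.8}
$$

For $j\in A$ we have $z_jh_j=z_j\beta_j-|\hat\beta_j|$. This is at most zero if $j$ is false. Otherwise it is at most $\lambda+|e_j|$ for $j\in S_a$, and at most $\lambda+r/\sqrt a$ for $j\notin S_a$, by (A.7). Therefore
$$z^\top h_A\le\lambda(a-V)+2\sqrt a\,r .$$

Finally, (A.6) gives $\|w-z\|\le Cd_t\sqrt a$. With (A.2), this proves the first inequality in (4.1). With (A.2) and (A.5), it gives
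$$\tfrac12\mathcal R_s'\le\lambda(a-V)+2\sqrt a\,r+Cd_t\sqrt a\,\|h_A\|+C\sqrt a\,\sigma_\lambda d_s.$$
Substituting (A.8) proves the second. ∎

**Proof of Theorem 4.2.** Let $u=\Sigma_A^{-1}z$ and $u_*=\Sigma_S^{-1}\operatorname{sign}\beta_S$, padded with zeros. Then $\|u\|_\Sigma^2=W$ and $\|u_*\|_\Sigma^2=u_*^\top\Sigma u=W_*$, so $W_*\le W$.

By Lemma A.1 and union bounds, the following hold with probability at least $1-\varpi/2$, for all $A$ with $d_t\le1$ and all $b_1,b_2$ of unit $\Sigma$-norm supported in $A$:
$$|b_1^\top(\hat\Sigma-\Sigma)b_2|\le Cd_t,\qquad|b_1^\top\xi|\le C\sigma_4d_t,\qquad|u_*^\top\xi|\le C\sigma_4\sqrt{W_*/n_t}.$$
Since $S\subset A$, the vector $h$ is supported in $A$ and $h_A=\hat\Sigma_A^{-1}(\lambda z-\xi_A)$. Hence
$$\|h\|_\Sigma\le C(\lambda\sqrt W+\sigma_4d_t),\qquad\|w-u\|_\Sigma\le Cd_t\sqrt W.$$
As $z^\top w=u^\top\Sigma w$, the bound on $\mathcal R_t'$ follows.

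The assumption on $\Sigma$ gives
$$(u-u_*)^\top\Sigma h=-\sum_{j\in A\setminus S}\big(1-z_j(\Sigma u_*)_j\big)|\hat\beta_j|\le0.$$
Also $u_*^\top\Sigma h=\lambda W_*-u_*^\top\xi-u_*^\top(\hat\Sigma-\Sigma)h$. Thus
$$w^\top\Sigma h\le\lambda W_*+C\sqrt W\big(\sigma_4/\sqrt{n_t}+d_t\|h\|_\Sigma\big).$$
Combine this with (A.2) and (A.5). ∎

### A.4. The upper-bound minimizer

**Proof of Theorem 5.1.** *Part 1.* By (3.2),
$$q\,(U_q^\circ)'/(2\lambda)=q\bar a-\bar V+o_P(s+\bar V).$$
If $\Sigma_S=I$, (3.1) gives the same expansion for $U_q$. Since $\bar a\le s+\bar V$ and $q<1$, a nonnegative derivative forces $\bar V=O_P(s)$, and then $\bar V\le q\bar a+o_P(s)$.

For the refit, let $\lambda^\circ=\|\varepsilon\|\sqrt{L_s}/n$ be the full-sample value of $\ell_s$. The average of $\|\varepsilon_t\|^2$ over rounds is $\|\varepsilon\|^2n_t/n$. So some round has $\ell_s\ge\lambda^\circ\sqrt{K/(K-1)}$. Every fit under consideration has $b=O_P(s)$, and Lemma A.3(i) gives
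$$\hat\lambda\ge(1-o_P(1))\lambda^\circ\sqrt{K/(K-1)}.$$

Fix $\delta>0$ with $(1+\delta)^2<\sqrt{K/(K-1)}$. If $\tilde\lambda\ge(1+\delta)\lambda^\circ$, then $\tilde V=o_P(s)$ by (A.4), and we are done.

Otherwise $\hat\lambda\ge(1+\delta)\tilde\lambda$, outside an event of vanishing probability. Put $t=(\hat\lambda+\tilde\lambda)/2$. Since $\Sigma_S=I$, every fit satisfies $h_S\approx c_S$. So all but $o_P(s)$ members of $A_k\cap S$ have $|\beta_j|>t$, and all but $o_P(s)$ members of $S\setminus\tilde A$ have $|\beta_j|<t$. Hence
$$|\tilde A\cap S|\ge\bar a-\bar V-o_P(s)\ge(1-q)\bar a-o_P(s)\ge(1-q)|\tilde A|-o_P(s).$$

*Part 2.* Apply Theorem 4.1 in each round with $\varpi/K$, for an arbitrary fixed $\varpi$. We have $\|\beta\|\le B$ and $\sigma_4\le C$. Since $\hat\beta^\top c\ge0$, we also have $\|X_t\hat\beta\|\le\|Y_t\|$. By (A.6), therefore, $\sigma_\lambda=O_P(1)$ uniformly. The assumptions give
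$$d_t=o(1),\qquad n_t^{-1/2}+d_t^2/\sqrt a=o(\lambda_0).$$

If $\log|\mathcal L|=o(n\lambda_0^2)$, then $d_s=o(\lambda_0)$.

If instead $m^2\log p=o(n)$, use $\max_{j,l}|(\hat\Sigma-I)_{jl}|=O_P(\sqrt{\log p/n})$. With probability tending to one, $\|\hat\Sigma_A-I\|_\infty\le1/3$ whenever $a\le m$, and so $\|w-z\|_\infty\le1/2$. Every selected coefficient then grows in absolute value as $\lambda$ decreases to $\lambda_{\min}$. Thus $M\le a$, which gives $d_s=o(1)$ and $d_s/\sqrt a\le n_s^{-1/2}=o(\lambda_0)$.

In both cases $\Delta=o_P(1)$ uniformly. Empty fits have zero slopes. Since $U_q'\ge0$ means $\mathrm{CV}'\ge(1-q)\mathrm{TE}'$, averaging (4.1) gives $\bar V\le(q+2\max_k\Delta)\bar a$. This proves the first claim. The second follows because $\mathrm{FDP}\le1$. ∎

**Proof of Theorem 5.2.** All inequalities below hold with probability tending to one. Let $U$ be the chosen criterion. Put $\omega=s$ for $U_q^\circ$ and $\omega=W_*$ for $U_q$, so that $s/B\le\omega\le Bs$. Steps 1 and 2 also apply to $U_1=\mathrm{CV}$.

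In every round $\ell_s=(1+o_P(1))\lambda_*$. Put $\lambda_1=(1+\eta/4)\lambda_*$ and $\lambda_2=(1+\eta/2)\lambda_*$. By (A.3) and (A.4), $\lambda_{\min}<\lambda_1$.

*Step 1: penalties below $\lambda_2$.* If $j\in S$ is missed or has the wrong sign, then $|h_j|\ge|\beta_j|$. By (5.1),
$$|h_j-(\Sigma_S^{-1}c_S)_j|\ge\eta\lambda_*/2.$$
By Lemma A.3(ii), there are only $o_P(b)$ such $j$. This also applies to the full-sample path. Lemma A.4 now gives $W_k=W_*+o_P(b)$. By Theorem 3.1, uniformly on $[\lambda_{\min},\lambda_2]$,
$$
q\,U'/(2\lambda)=q\omega-(1-q)\bar V+o_P(s+\bar V). \tag{A.9}
$$

*Step 2: the minimizer lies below $\lambda_2$.* For $\lambda\ge\lambda_1$, (A.4) gives $V=o_P(s)$. Use Lemma A.2(b) at $b=s$ for the coordinates in $N$, and Markov's inequality for those in $S$. This gives
$$\|\xi_D\|+\|\xi^v_D\|=o_P(\lambda_*\sqrt s).$$
Up to terms that do not depend on $\lambda$,
$$\mathcal R_t=h^\top\hat\Sigma h+2h^\top\xi,\qquad \mathcal R_s-\mathcal R_t=h^\top(\hat\Sigma^v-\hat\Sigma)h+2h^\top(\xi^v-\xi). \tag{A.10}$$

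For $\lambda\ge\lambda_2$, put $Q=\mathrm{TE}(\lambda)-\mathrm{TE}(\lambda_1)$. The training error is nondecreasing. Integrating (3.1) over $[\lambda_1,\lambda_2]$ and using Step 1 gives $Q\ge s\lambda_*^2/C$.

Since $\|h(\lambda_1)\|=O_P(\lambda_*\sqrt s)$, the first formula in (A.10) gives $\|h(\lambda)\|^2=O_P(Q)$ in every round. The second then gives $G(\lambda)-G(\lambda_1)=o_P(Q)$, uniformly.

By (A.2), $\mathrm{TE}'\le4B\lambda\bar a$, so $\int_{\lambda_1}^\lambda2t\bar a\,dt\ge Q/(2B)$. For either criterion, therefore, $U(\lambda)>U(\lambda_1)$. Hence $\hat\lambda<\lambda_2$.

*Step 3: the $K$ fits.* Let $q<1$. Since $U'(\hat\lambda)\ge0$, (A.9) gives $\bar V(\hat\lambda)\le\theta+o_P(s)$. By (A.3), $\hat\lambda>\lambda_{\min}$, so the left derivative is nonpositive. Taking left limits in (A.9) gives $\bar V(\hat\lambda-)\ge\theta-o_P(s)$. Lemma A.5 and Step 1 now prove parts 1 and 2 for the $K$ fits.

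Let $q=1$. If $\hat\lambda=\lambda_{\min}$, use (A.3). Otherwise, the left limit of (A.9) and Lemma A.5 give $\omega\le o_P(s+\bar V(\hat\lambda))$. In both cases $\bar V/s\to\infty$ in probability, which proves the last claim of the theorem.

*Step 4: the refit.* Let $q<1$ again. By passing to subsequences, assume that $s$ is bounded or tends to infinity.

Fix a small $\delta>0$. By (A.4), the full-sample fit at $(1+\delta)\lambda^\circ$ has at most $s+o_P(s)$ variables. This size is at most $\bar a(\hat\lambda)$. Indeed, if $s\to\infty$, then $\bar a=s+\theta+o_P(s)$ and $\theta\ge s/C$. If $s$ is bounded, integer errors of order $o_P(s)$ vanish, and $\bar a\ge s$.

So $\tilde\lambda\le(1+\delta)\lambda^\circ$. Together with Lemma A.3(i), this gives $\tilde\lambda/\lambda^\circ\to1$ in probability. Step 1 now proves part 1 for the refit.

Just below $\tilde\lambda$, the model has more than $\bar a$ variables. By Lemma A.5,
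$$|\tilde A|\le\bar a(\hat\lambda)<s+\tilde V+1,$$
which completes part 2.

For bounded $s$, this display gives $\tilde V=\lfloor\bar V\rfloor$. The integer $K\bar V$ lies in $[K\theta-1-o_P(1),\,K\theta+o_P(1)]$. If $\theta$ stays away from the integers, then $\lfloor\bar V\rfloor=\lfloor\theta\rfloor$, proving part 3.

Finally, for the refit, $c_S=\tilde\lambda\operatorname{sign}\beta_S$ outside $o_P(s)$ coordinates. Lemma A.3(ii) gives $\|h\|_\Sigma^2=\tilde\lambda^2(W_*+o_P(s))$. Since $\tilde\lambda^2=(2+o_P(1))\sigma^2\log(p/s)/n$, part 4 follows. ∎
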